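# Differential Privacy from Gaussian Sampling Noise: A Proof without Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL) with Secure Aggregation (SA), the server sees only the sum of the users' updates. Zhang, Psounis and Avestimehr proved that this sum satisfies Rényi differential privacy without added noise, provided that the gradients are sampled with Gaussian weights and the smallest covariance eigenvalues are large enough. Their proof uses the determinant formula for the divergence between multivariate Gaussians, the concavity of the log-determinant, and von Neumann's trace inequality. We give a short proof from post-processing, one application of Jensen's inequality, and one scalar Gaussian integral. It keeps the same assumptions, covers the same range of Rényi orders, and gives a strictly smaller bound.

## 1 Introduction

FL trains a shared model on data that stays with its owners [1], and SA limits the server's view to the sum of their updates [2]. This sum is random, because each user samples its gradients. Elkordy et al. [3] showed that this randomness limits the leakage on average, as measured by mutual information. Zhang et al. [4] then studied worst-case leakage, as measured by differential privacy (DP). Their main theorem [4, Theorem 2] is an explicit DP guarantee for Gaussian sampling noise.

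That theorem does not follow from the usual analysis of the Gaussian mechanism, since replacing a record changes the covariance of the output as well as its mean. We ask two questions.

1. *Can the guarantee be proved without comparing two covariance matrices?*
2. *Can this be done with no loss in the bound or in the range of orders?*

**Contributions.** We answer both questions positively. The unchanged records supply a spherical Gaussian noise, and the rest of their contribution is post-processing. Jensen's inequality then removes the noise of the incoming record. The noise of the outgoing record lies along a single axis, so the remaining integral factors into scalar ones.

The argument (Lemma 3 and Theorem 1) involves no determinant, trace or matrix inverse. It replaces a factor $\alpha/(\alpha-1)$ in the bound of [4] by $1$. The Jensen estimate is a known tool for Gaussian mixtures, and we take it from Wu and Yang [5]. Our contribution is the reduction that makes it sufficient here.

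## 2 Preliminaries

### 2.1 Federated learning with secure aggregation

There are $N$ users with $D$ records each, and the model has $K$ parameters. We fix one training round and its global model, and omit the round index. User $i$ computes an update $x_i\in\mathbb R^K$, and SA reveals $x=\sum_{i=1}^N x_i$. All norms are Euclidean.

### 2.2 Differential privacy

Two inputs are *adjacent* if they differ by the replacement of one record of one user. Let $x,x'$ denote the outputs on such a pair.

**Definition 1 (DP).** A mechanism is $(\epsilon,\delta)$-DP if $\Pr[x\in S]\le e^\epsilon\Pr[x'\in S]+\delta$ for all adjacent inputs and all measurable $S$.

**Definition 2 (Rényi DP [6]).** For $\alpha>1$ and random vectors $U,V$ with positive densities $p,q$, put
$$
D_\alpha(U\|V)=D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}.
$$
A mechanism is $(\alpha,\epsilon)$-RDP if $D_\alpha(x\|x')\le\epsilon$ for all adjacent inputs.

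By a change of variables, rescaling or rotating both vectors leaves $D_\alpha$ unchanged. We use two other standard facts.

**Lemma 1 (Post-processing [7]).** *If $W$ is independent of $U$ and of $V$, then $D_\alpha(U+W\|V+W)\le D_\alpha(U\|V)$.*

*Proof.* Hölder's inequality gives
$$
\big(\mathbb E\,p(y-W)\big)^\alpha\big(\mathbb E\,q(y-W)\big)^{1-\alpha}\le\mathbb E\big[(p^\alpha q^{1-\alpha})(y-W)\big].
$$
Integrate over $y$. ∎

**Lemma 2 (Conversion [6, Proposition 3]).** *For $0<\delta<1$, $(\alpha,\epsilon)$-RDP implies $\big(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP.*

### 2.3 Threat model

As in [4], all parties follow the protocol, and the server tries to learn about an individual record from $x$.

## 3 Problem Statement

### 3.1 Motivation

Under Gaussian sampling, adjacent inputs produce Gaussian outputs with different covariances $\Gamma$ and $\Gamma'$. The proof in [4] first shows that $\Gamma_\alpha=(1-\alpha)\Gamma+\alpha\Gamma'$ is positive definite. It then quotes the formula of Gil et al. [8], which involves $\Gamma_\alpha^{-1}$ and the determinants of all three matrices. The determinants are controlled by two uses of the concavity of $\log\det$ and four uses of von Neumann's trace inequality. We want to reach the same conclusion without these steps.

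### 3.2 Why conditioning is not enough

A natural shortcut is to condition on the weight of the changed record and invoke the ordinary Gaussian mechanism. Suppose that this weight is Gaussian with unit variance, the gradient changes from $g$ to $g'$, and the remaining noise is $\mathcal N(0,\sigma^2I_K)$. Averaging the conditional value of $\int p^\alpha q^{1-\alpha}$ over the weight gives a finite result only when $\alpha(\alpha-1)\|g-g'\|^2<\sigma^2$.

For gradients of norm at most $C$, this covers orders up to about $\sigma/(2C)$, while the theorem needs orders up to $1+\sigma^2/C^2$. We therefore average over the weight inside the densities, before forming the divergence.

## 4 Theoretical Results

### 4.1 Assumptions on the gradient noise

The following are Assumptions 1–3 of [4].

**Assumption 1 (Weighted clipped gradients).** The update of user $i$ is $x_i=\sum_{j=1}^D w_{i,j}g_{i,j}$, where $g_{i,j}$ is the clipped gradient of its $j$-th record and $\|g_{i,j}\|\le C$.

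**Assumption 2 (Gaussian weights [9]).** For some $B>0$, the weights are $w_{i,j}=\frac1D+\frac{\xi_{i,j}}{\sqrt{BD}}$, where the $\xi_{i,j}$ are independent $\mathcal N(0,1)$ variables.

**Assumption 3 (Eigenvalue lower bound).** For every user $i$, the smallest eigenvalue of $\Sigma_i=\frac1D\sum_{j=1}^D g_{i,j}g_{i,j}^T$ is at least $\lambda_i>0$. We write $\Lambda=\sum_{i=1}^N\lambda_i$.

**Remark 1: Scope of Assumption 3.** The $\lambda_i$ are lower bounds valid on the inputs for which privacy is claimed. To bound $D_\alpha(x\|x')$ for one ordered pair, we need the assumption only for the input that produces $x$.

### 4.2 One record in spherical noise

We first treat a single record hidden by standard Gaussian noise.

**Lemma 3.** *Let $z\sim\mathcal N(0,I_K)$ and $\xi\sim\mathcal N(0,1)$ be independent. Let $a,u,v\in\mathbb R^K$ and $\alpha>1$, and suppose that $c=1-(\alpha-1)\|u\|^2>0$. Then*
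$$
D_\alpha(z+a+\xi u\,\|\,z+\xi v)\le\frac{\alpha\|a\|^2+\|u\|^2+\|v\|^2}{2c}.
$$

*Proof.* Let $p$, $q$ and $\phi$ be the densities of $z+a+\xi u$, $z+\xi v$ and $z$. By Jensen's inequality,
$$
q(y)=\mathbb E\,\phi(y-\xi v)=\phi(y)\,\mathbb E\,e^{\xi\langle v,y\rangle-\xi^2\|v\|^2/2}\ \ge\ \phi(y)\,e^{-\|v\|^2/2}. \tag{1}
$$
Hence $D_\alpha(p\|q)\le D_\alpha(p\|\phi)+\|v\|^2/2$.

Rotate so that $u$ lies on the first axis. Then $p$ is the product of the densities $p_k$ of $\mathcal N(a_k,1+s_k)$, where $s_1=\|u\|^2$ and the other $s_k$ are zero. Likewise, $\phi$ is a product of standard normal densities $\phi_k$. Put $c_k=1-(\alpha-1)s_k\ge c$ and complete the square:
$$
\frac{\alpha(t-a_k)^2}{1+s_k}-(\alpha-1)t^2=\frac{c_k}{1+s_k}\Big(t-\frac{\alpha a_k}{c_k}\Big)^2-\frac{\alpha(\alpha-1)a_k^2}{c_k}.
$$
This gives
$$
\int_{\mathbb R}p_k^\alpha\phi_k^{1-\alpha}
=\frac{(1+s_k)^{(1-\alpha)/2}}{\sqrt{c_k}}\exp\Big(\frac{\alpha(\alpha-1)a_k^2}{2c_k}\Big)
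\le\exp\Big((\alpha-1)\frac{\alpha a_k^2+s_k}{2c}\Big),
$$
because $1+s_k\ge1$ and $1/c_k=1+(\alpha-1)s_k/c_k\le e^{(\alpha-1)s_k/c}$. Multiplying over $k$ yields $D_\alpha(p\|\phi)\le(\alpha\|a\|^2+\|u\|^2)/(2c)$. Since $c\le1$, the lemma follows. ∎

### 4.3 DP guarantee with non-singular covariance

**Theorem 1.** *Under Assumptions 1–3, let $1<\alpha<D\Lambda/C^2$. Then the aggregate $x$ is $(\alpha,\epsilon)$-RDP, and $\big(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP for every $0<\delta<1$, where*
$$
\epsilon=\Big(\frac{2\alpha B}{D}+1\Big)\frac{C^2}{D\Lambda-\alpha C^2}. \tag{2}
$$

*Proof.* Suppose that one gradient $g$ is replaced by $g'$, and put $m=\sqrt{B/D}$. The two outputs can be written as
$$
\sqrt{BD}\,x=(m+\xi)g+R,\qquad \sqrt{BD}\,x'=(m+\xi)g'+R.
$$
Here $\xi\sim\mathcal N(0,1)$, and $R$ is the contribution of all unchanged records, which is Gaussian and independent of $\xi$. For every unit vector $e$,
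$$
\operatorname{Var}\langle e,R\rangle=D\sum_{i=1}^N e^T\Sigma_ie-\langle e,g\rangle^2\ \ge\ D\Lambda-C^2=:\sigma^2>0. \tag{3}
$$
So $R+mg'$ has the law of $\sigma z+W$, where $z\sim\mathcal N(0,I_K)$, $W\sim\mathcal N(\mathbb ER+mg',\operatorname{Cov}R-\sigma^2I_K)$, and $z,W,\xi$ are independent. With $u=g/\sigma$, $v=g'/\sigma$ and $a=m(u-v)$, the rescaled outputs therefore have the laws of
$$
\sigma(z+a+\xi u)+W\qquad\text{and}\qquad\sigma(z+\xi v)+W.
$$
Lemma 1 removes $W$. Lemma 3 then applies, because $\sigma^2c=\sigma^2-(\alpha-1)\|g\|^2\ge D\Lambda-\alpha C^2>0$. It gives
$$
D_\alpha(x\|x')\le\frac{\alpha m^2\|g-g'\|^2+\|g\|^2+\|g'\|^2}{2\sigma^2c}\le\frac{(2\alpha m^2+1)C^2}{D\Lambda-\alpha C^2}=\epsilon.
$$
The DP statement follows from Lemma 2. ∎

Theorem 2 of [4] has the same assumptions and the same range of $\alpha$. Its bound is
$$
\Big(\frac{2\alpha BC^2}{D^2}+\frac{\alpha C^2}{(\alpha-1)D}\Big)\frac1{\Lambda-\alpha C^2/D}
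=\Big(\frac{2\alpha B}{D}+\frac{\alpha}{\alpha-1}\Big)\frac{C^2}{D\Lambda-\alpha C^2}.
$$
This exceeds (2) for every admissible $\alpha$, so Theorem 1 implies that theorem in full. The bound (2) also stays bounded as $\alpha\to1$.

### 4.4 DP guarantee with singular covariance

The subspace version [4, Theorem 3] follows by a change of coordinates, as it does in [4].

**Assumption 4 (Common subspace).** There is a fixed matrix $S\in\mathbb R^{K\times K^*}$ with orthonormal columns whose range contains every possible gradient. For every user $i$, the smallest eigenvalue of $S^T\Sigma_iS$ is at least $\lambda_i^*>0$.

The factor $1/D$ in the projected covariance is omitted from the printed Assumption 4 of [4]. We keep it, as the proof given there does.

**Theorem 2.** *Under Assumptions 1, 2 and 4, the conclusion of Theorem 1 holds with $\Lambda=\sum_i\lambda_i^*$, for $1<\alpha<D\Lambda/C^2$.*

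*Proof.* Both outputs lie in the range of $S$, and we take densities on that subspace. The map $S^T$ carries it isometrically onto $\mathbb R^{K^*}$, so it preserves gradient norms and $D_\alpha$. Apply Theorem 1 to the gradients $S^Tg_{i,j}$. ∎

## 5 Discussion and Future Work

**Other sources of noise.** The proof uses the unchanged records only to extract the summand $\sigma z$. This has two consequences.

- Users other than the protected one may follow any independent sampling rule, including ordinary mini-batches. Their updates become part of $W$, and $\Lambda$ is summed over the users with Gaussian weights.
- If every user adds independent $\mathcal N(0,\tau^2I_K)$ noise, the variance in (3) grows by $BDN\tau^2$. Theorem 1 then holds with $\Lambda+BN\tau^2$ in place of $\Lambda$, even when $\Lambda=0$. This implies the entry for Gaussian sampling with isotropic noise in [4, Table 1].

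**Limits of the argument.** We do not claim that (2) is optimal. The step (1) charges a cost of first order in $C^2/(D\Lambda)$ for the change of covariance. Exact calculations in related models give a second-order cost at fixed $\alpha$ [12, 14].

Our proof also uses the fact that each record contributes its own independent rank-one noise. The water-filling mechanism of [4, Section 5] adds data-dependent noise without this structure, and we do not treat it. It would be interesting to find an equally short analysis for it.

## 6 Related Work

The model and the privacy theorem are due to Zhang et al. [4], and theirs is the only earlier proof of the theorem that we know. With centered weights, the aggregate becomes one row of a Gaussian sketch. The privacy of such sketches was established by Blocki et al. [10] and developed by Sheffet [11]. Lev et al. [12] obtained a sharp RDP bound for them when a record is replaced by zero, and later treated rank-two covariance changes [13]. These two RDP analyses concern zero-mean outputs and start from the multivariate formula of [8].

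The closest recent analysis is Maciazek's study of Gaussian process posterior sampling [14], where replacing a record also changes both mean and covariance. Like our proof, it measures the two outputs against the data they share. It then applies the formula of [8], establishes two-sided covariance comparisons, and locates the two non-unit eigenvalues of the relative covariance. Liu and Meng [15] also work with relative eigenvalues, for centered Gaussians and up to absolute constants. Our proof needs none of this joint analysis, because after (1) only one of the two outputs has a non-spherical covariance.

The individual tools we use are known. The one-dimensional form of (1) appears in Wu and Yang [5, proof of Lemma 9], where it bounds the denominator of a $\chi^2$-divergence between Gaussian mixtures. We use it in the same role for every Rényi order. Post-processing and the scalar Gaussian integral can be found in [7], and splitting a spherical component off a Gaussian vector is folklore.

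## 7 Conclusions

We proved the main theorem of [4] over its full range of parameters, with a smaller bound. The unchanged records act as the noise of a spherical Gaussian mechanism. Once this noise is isolated, Jensen's inequality and a scalar integral account for the change in both mean and covariance.
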